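# The Exact Corrector Step Range of the Relaxed Extragradient Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact range of the corrector step in the relaxed extragradient algorithm of Yu, Kang and Kwun for consistent split feasibility problems in Hilbert spaces. Fix a predictor step below $2/\|A\|^2$ and a relaxation parameter in $(0,1]$. The algorithm then converges strongly for all problems and all vanishing, nonsummable viscosity weights if and only if it is strictly stable on scalar linear equations. The parameters may also vary arbitrarily in a compact subset of this stability region. The region contains corrector steps arbitrarily close to $8/\|A\|^2$, four times the earlier bound. The corresponding statement for general smooth convex minimization is false.

## 1. Introduction

Many inverse problems, among them image recovery and the planning of radiation therapy, impose one convex constraint on the unknown and another on its image under a linear map [1, 2]. Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for a point of
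$$\Xi=\{x\in C: Ax\in Q\}.$$
We assume throughout that $\Xi\neq\emptyset$. With $P$ denoting the metric projection, put
$$R=(I-P_Q)A,\qquad G=A^*R.$$
Thus $G$ is the gradient of $\frac12\operatorname{dist}(Ax,Q)^2$. Dividing $A$ and $Q$ by $\|A\|$, **we normalize $\|A\|=1$**. For a general operator, all step sizes below are to be divided by $\|A\|^2$.

The basic method is Byrne's CQ algorithm [3],
$$x^{k+1}=P_C(x^k-\tau Gx^k),\qquad 0<\tau<2.$$
Xu [4] studied its weak convergence and obtained strong convergence by Tikhonov regularization. Ceng, Ansari and Yao [5] combined regularization with Korpelevich's extragradient step [6] and proved weak convergence. Using a contraction $F$, as in Moudafi's viscosity method [7], Yu, Kang and Kwun [8] proposed
$$
\begin{aligned}
y^k&=P_C\big[x^k-\delta_kGx^k+\alpha_k(Fx^k-x^k)\big],\\
x^{k+1}&=P_C\big[x^k-\lambda_kGy^k+\mu_k(y^k-x^k)\big].
\end{aligned}\tag{1}
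$$
We call $\delta_k$ the predictor step and $\lambda_k$ the corrector step. Theorem 6 of [8] gives strong convergence to the fixed point of $P_\Xi F$ when $\alpha_k\to0$, $\sum\alpha_k=\infty$,
$$\delta_k,\lambda_k\in[a,b]\subset(0,2),\qquad 0<\mu_k<1,\qquad \lambda_k\le2\mu_k,\tag{2}$$
and the successive differences of $\delta_k,\lambda_k,\mu_k$ tend to zero.

Conditions on successive differences can often be removed by Maingé's technique [9]. One can also change the algorithm, by computing steps from the current residual [10] or by adding momentum [11]. Our question is how long the prescribed steps in (1) can be.

The closest results come from smooth convex minimization. Nguyen, Pauwels, Richard and Suter [12] analyzed the extragradient method with unequal steps. For quadratic objectives, Young's Chebyshev steps [13] go far beyond $2$. For general smooth convex objectives, long steps were justified by Grimmer [14], whose patterns of period two approach $(3,1.5)$, by Altschuler and Parrilo [15], and, with constraints, by Bok and Altschuler [16]. In this class, linear stability is not a reliable guide. Sanz-Serna and Zygalakis [17] showed that it does not imply contractivity even for two-stage methods.

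We show that for (1), with $\delta<2$, linear stability does decide convergence. If $C=\mathbb R$, $Gx=sx$ and the viscosity term is omitted, one iteration multiplies $x$ by
$$p(s)=1-(\lambda+\mu\delta)s+\lambda\delta s^2.$$
Define
$$\mathcal S=\big\{(\delta,\lambda,\mu)\in(0,2)\times(0,\infty)\times[0,1]:\ |p(s)|<1\text{ for all }0<s\le1\big\}.$$
Theorem 6 proves strong convergence for arbitrary parameter sequences in a compact subset of $\mathcal S$, under suitable conditions on the weights. For (1) with $\inf\mu_k>0$, these are the weight conditions of [8]. The theorem also shows that the stability condition cannot be relaxed, even to include its boundary. For example, at $\delta=1$ and $\mu=1/2$, the condition $\lambda\le1$ of [8] becomes the exact condition $\lambda<\frac72+2\sqrt3\approx6.96$.

To our knowledge this characterization is new. It cannot follow from a theorem valid for all smooth convex objectives, as Example 9 shows. Our proof adds weighted inequalities and completes squares, in the manner of performance estimation [18]. The new ingredient is the inequality of Lemma 4.

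## 2. Preliminaries

The projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,\;P_Cx-c\rangle\ge0\qquad(c\in C),\tag{3}$$
and both $P_C$ and $I-P_C$ are nonexpansive. Hence $R$ is nonexpansive. Also $\|Gx\|\le\|Rx\|$, and $R$ vanishes on $\Xi$. The first two lemmas are standard.

**Lemma 1.** *For all $x,y\in H_1$,*
$$\langle Gx,x-y\rangle\ge\langle Rx,Rx-Ry\rangle.\tag{4}$$
*If $x^k\in C$, $x^k\rightharpoonup\hat x$ and $Rx^k\to0$, then $\hat x\in\Xi$.*

*Proof.* The difference of the two sides of (4) is $\langle Rx,P_QAx-P_QAy\rangle$, which is nonnegative by (3). For the second claim, $C$ is weakly closed, and the continuous convex function $\|Rx\|=\operatorname{dist}(Ax,Q)$ is weakly lower semicontinuous. ∎

**Lemma 2** (see [19]). *Suppose that $\xi_k\ge0$ and $\xi_{k+1}\le(1-\gamma_k)\xi_k+\gamma_k\vartheta_k$, where $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\limsup\vartheta_k\le0$. Then $\xi_k\to0$.*

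To describe $\mathcal S$, set
$$\sigma=\lambda+\mu\delta,\qquad \omega=\lambda/\sigma,\qquad \rho=\omega\delta,\qquad \theta=1+\sqrt{1-\mu/2}.$$

**Lemma 3.** *Let $0<\delta<2$, $\lambda>0$ and $0\le\mu\le1$. Then $(\delta,\lambda,\mu)\in\mathcal S$ if and only if*
$$\rho<1\quad\text{and}\quad \frac2\sigma>\begin{cases}1-\rho,&\rho<1/2,\\ 1/(4\rho),&\rho\ge1/2.\end{cases}\tag{5}$$
*Equivalently, $\lambda<\Lambda(\delta,\mu)$, where*
$$
\Lambda(\delta,\mu)=\begin{cases}
\dfrac{2-\mu\delta}{1-\delta},&0<\delta\le1/\theta,\\[2mm]
2\theta^2\delta,&1/\theta<\delta<2/\theta,\\[1mm]
\dfrac{\mu\delta}{\delta-1},&2/\theta\le\delta<2.
\end{cases}\tag{6}
$$
*The last expression is read as $0$ when $\mu=0$.*

*Proof.* Since $p(s)=1-\sigma s(1-\rho s)$, we have $p<1$ on $(0,1]$ exactly when $\rho<1$. Maximizing $s(1-\rho s)$ on $[0,1]$ gives the rest of (5).

For (6), put $r=\delta s$. The inequality $p(s)>-1$ holds automatically if $r\ge1$, because $\mu r<2$. If $r<1$, it reads
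$$\lambda<\delta\Big(\frac2r+\frac{2-\mu}{1-r}\Big).\tag{7}$$
The right side is convex on $(0,1)$, with minimum $2\theta^2\delta$ at $r=1/\theta$. If $\delta\le1/\theta$, its minimum over $r\le\delta$ is $(2-\mu\delta)/(1-\delta)$.

The condition $\rho<1$ reads $\lambda(\delta-1)<\mu\delta$. For $\mu=0$ it says that $\delta<1=2/\theta$. For $\mu>0$ it restricts $\lambda$ only when $\delta>1$. In that case the identity $\mu=2\theta(2-\theta)$ shows that $\mu\delta/(\delta-1)\le2\theta^2\delta$ exactly when $\delta\ge2/\theta$. ∎

The next lemma replaces the nonexpansiveness arguments of [8]. The points $x,y,w$ in it are arbitrary.

**Lemma 4.** *Let $K\subset\mathcal S$ be compact. There are $\varepsilon,M_0>0$, depending only on $K$, with the following property. For each $(\delta,\lambda,\mu)\in K$ there are numbers $\mu\le b\le a\le M_0$ such that, for all $x,y,w\in H_1$ and $z\in\Xi$,*
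$$J:=\langle\mu\delta Gx+\lambda Gy,w-z\rangle+\langle D-\delta Gx,aD-bd\rangle+\tfrac12\|d\|^2\ge\varepsilon\|Rx\|^2,\tag{8}$$
*where $D=x-y$ and $d=x-w$.*

*Proof.* Write $u=Rx$, $v=Ry$, $g=A^*u$ and $h=A^*v$. By (4),
$$
\begin{aligned}
\langle g,x-z\rangle&\ge\|u\|^2,&\qquad \langle h,y-z\rangle&\ge\|v\|^2,\\
\langle g,D\rangle&\ge\langle u,u-v\rangle,& -\langle h,D\rangle&\ge\langle v,v-u\rangle.
\end{aligned}\tag{9}
$$
We treat the compact sets $K\cap\{\lambda\le2\mu\}$ and $K\cap\{\lambda\ge2\mu\}$ separately.

*Case 1: $\lambda\le2\mu$.* Here $\mu>0$. Take $a=b=\mu$ and put $W=y-w=d-D$. Then
$$J=\mu\delta\langle g,x-z-D\rangle+\lambda\langle h,y-z-W\rangle-\mu\langle D,W\rangle+\tfrac12\|D+W\|^2.$$
Since $\mu\le1$, the last two terms sum to at least $\frac\mu2(\|D\|^2+\|W\|^2)$. The first line of (9) and Young's inequality give
$$J\ge\mu\delta\Big(1-\frac\delta2\Big)\|u\|^2+\lambda\Big(1-\frac\lambda{2\mu}\Big)\|v\|^2.$$
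The second coefficient is nonnegative, and the first has a positive minimum on $K\cap\{\lambda\le2\mu\}$.

*Case 2: $\lambda\ge2\mu$.* Here $1-\omega=\mu\delta/\sigma\le\rho/2<1/2$. We first find $t,\nu$ such that
$$t,\nu\in(1-\omega,\omega),\qquad t>\frac14,\qquad
\Gamma:=t+\frac{t(2\nu-1)^2}{4t-1}+\nu^2\frac{1-\rho}\rho<\frac2\sigma.\tag{10}$$

If $\rho<1/2$, take $\nu=\rho$ and $t=(1-\rho)/2>1/4$. Both lie in $(\rho/2,1/2)$, and $\Gamma=1-\rho$. So (10) follows from (5).

If $\rho\ge1/2$, take $\nu=1/2$ and let $t_0=\max\{1/4,1-\omega\}<1/2$. Then
$$t_0+\frac{1-\rho}{4\rho}\le\frac{t_0}\rho=\max\Big\{\frac1{4\rho},\frac\mu{\omega\sigma}\Big\}<\frac2\sigma,$$
by (5), $\mu\le1$ and $\omega>1/2$. Any $t$ slightly larger than $t_0$ satisfies (10).

Now set $a=\sigma\omega/\delta$ and $b=\sigma\nu/\delta$. Since $\mu=\sigma(1-\omega)/\delta$, we have $\mu<b<a$. Put
$$E=\omega D,\qquad m=(1-\omega)u+\omega v,\qquad \bar h=A^*m,\qquad q=\bar h-\frac g2,\qquad \eta=1-\frac1{4t}>0.$$
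In this notation,
$$\frac J\sigma=\langle\bar h,x-z\rangle-\langle\bar h,d\rangle+\Big\langle\frac E\rho-g,E-\nu d\Big\rangle+\frac{\|d\|^2}{2\sigma}.\tag{11}$$
Multiply the four inequalities in (9), in reading order, by
$$1-\omega,\qquad\omega,\qquad\omega\Big(1-\frac{1-\omega}t\Big),\qquad\omega\Big(\frac\omega t-1\Big).$$
These weights are nonnegative by (10). Adding, and using $m-u=\omega(v-u)$, we obtain
$$
\begin{aligned}
\langle\bar h,x-z\rangle+\Big\langle g-\frac{\bar h}t,E\Big\rangle
&\ge\|u\|^2+\frac1t\langle m,m-u\rangle\\
&=\eta\|u\|^2+\frac1t\Big\|m-\frac u2\Big\|^2
\ \ge\ \eta\|u\|^2+\frac{\|q\|^2}t.
\end{aligned}\tag{12}
$$
The last step uses $q=A^*(m-u/2)$. Substituting (12) into (11) gives
$$J/\sigma\ge\eta(\|u\|^2-\|g\|^2)+N,\tag{13}$$
where
$$N=\frac{\|q\|^2}t+\Big\langle q,\frac Et-d\Big\rangle+\eta\|g\|^2+\Big\langle g,\big(\nu-\tfrac12\big)d-2\eta E\Big\rangle+\frac{\langle E,E-\nu d\rangle}\rho+\frac{\|d\|^2}{2\sigma}.$$
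Expanding the squares verifies the identity
$$
\begin{aligned}
N={}&\frac1t\Big\|q+\frac{E-td}2\Big\|^2+\eta\Big\|g-E+\frac{2\nu-1}{4\eta}d\Big\|^2\\
&+\frac{1-\rho}\rho\Big\|E-\frac\nu2d\Big\|^2+\frac14\Big(\frac2\sigma-\Gamma\Big)\|d\|^2.
\end{aligned}\tag{14}
$$
All four coefficients are positive. Moreover, $g$ is a linear combination of the last three squared vectors, with coefficients depending only on $t$ and $\nu$. The Cauchy–Schwarz inequality gives $N\ge\varepsilon_1\|g\|^2$ for some $\varepsilon_1>0$. Since $\|g\|\le\|u\|$, (13) yields
$$J\ge\sigma\min\{\eta,\varepsilon_1\}\|u\|^2.$$

Finally, the inequalities in (10) and $\rho<1$ are strict. The same $t,\nu$ therefore work in a relative neighborhood of the given triple, on which $a$ is bounded and $\sigma$ and the coefficients in (14) are bounded away from zero. Finitely many such neighborhoods cover $K\cap\{\lambda\ge2\mu\}$. ∎

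## 3. Main Results

Let $F:C\to H_1$ be a contraction with constant $\iota\in[0,1)$. Since $\Xi$ is nonempty, closed and convex, $P_\Xi F$ has a unique fixed point $x^*$. By (3),
$$\langle Fx^*-x^*,z-x^*\rangle\le0\qquad(z\in\Xi).\tag{15}$$
We add an optional second viscosity term to (1), so that the case $\mu_k=0$ is also covered.

**Algorithm 5.** Choose $x^0\in C$ and weights $\alpha_k,\beta_k\in[0,1]$. For $k\ge0$, compute
$$
\begin{aligned}
y^k&=P_C\big[x^k-\delta_kGx^k+\alpha_k(Fx^k-x^k)\big],\\
x^{k+1}&=P_C\big[x^k-\lambda_kGy^k+\mu_k(y^k-x^k)+\beta_k(Fy^k-y^k)\big].
\end{aligned}
$$

Our condition on the weights is
$$\gamma_k:=\mu_k\alpha_k+\beta_k>0,\qquad\sum_k\gamma_k=\infty,\qquad\frac{\alpha_k^2+\beta_k^2}{\gamma_k}\to0.\tag{16}$$
For $\beta_k=0$ and $\inf\mu_k>0$, this says just that $\alpha_k>0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

**Theorem 6.** *Let $\|A\|=1$ and $\Xi\ne\emptyset$, and suppose that all triples $(\delta_k,\lambda_k,\mu_k)$ lie in a compact set $K\subset\mathcal S$.*

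*(i) If (16) holds, then $x^k$ and $y^k$ converge strongly to $x^*$.*

*(ii) If $\alpha_k=\beta_k=0$ for all $k$, then $\|x^k-z\|$ is nonincreasing for every $z\in\Xi$, $\sum_k\operatorname{dist}(Ax^k,Q)^2<\infty$, and $x^k$ converges weakly to a point of $\Xi$.*

*Conversely, let $\delta,\lambda>0$ and $\mu\in[0,1]$ be constant parameters with $|p(s)|\ge1$ for some $s\in(0,1]$.*

*(iii) There are a consistent problem in $\mathbb R^2$ with $\|A\|=1$, a constant map $F$ and weights satisfying (16) for which $x^k$ does not converge to a solution, whatever the starting point. If $\mu>0$, one can take $\beta_k=0$.*

*In particular, for constant $\delta\in(0,2)$, $\lambda>0$ and $\mu\in[0,1]$, strong convergence to $x^*$ holds for all consistent problems, contractions and weights satisfying (16) if and only if $\lambda<\Lambda(\delta,\mu)$.*

*Proof.* **Step 1: one iteration.** Fix $k$ and $z\in\Xi$, and drop the index from the parameters. Write $x=x^k$, $y=y^k$, $w=x^{k+1}$, $D=x-y$, $d=x-w$, and
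$$r_k=\|Rx\|,\qquad e=\alpha_k(Fx-x),\qquad e'=\beta_k(Fy-y).$$
Take $a,b,\varepsilon$ from Lemma 4. Applying (3) to the projection defining $w$ gives
$$\langle d,w-z\rangle\ge\langle\lambda Gy+\mu D-e',w-z\rangle.\tag{17}$$
For the projection defining $y$, it gives $\langle D-\delta Gx+e,y-c\rangle\ge0$ for all $c\in C$. Take $c=z,x,w$ with the nonnegative weights $\mu$, $a-b$, $b-\mu$, respectively. The sum is
$$\mu\langle D-\delta Gx+e,w-z\rangle\ge\langle D-\delta Gx+e,aD-bd\rangle.\tag{18}$$
Since $\|x-z\|^2-\|w-z\|^2=2\langle d,w-z\rangle+\|d\|^2$, inequalities (17) and (18) imply
$$\|w-z\|^2\le\|x-z\|^2-2J+2\langle\mu e+e',x-z\rangle-2\langle\mu e+e',d\rangle-2\langle e,aD-bd\rangle,\tag{19}$$
with $J$ as in (8).

As $x=P_Cx$, the nonexpansiveness of $P_C$ and $R$ gives
$$\|D\|\le2r_k+\|e\|,\qquad\|d\|\le\lambda(r_k+\|D\|)+\|D\|+\|e'\|.\tag{20}$$
The numbers $\lambda,a,b$ are bounded on $K$. By Young's inequality, the last two terms of (19) therefore sum to at most $\varepsilon r_k^2+M_1(\|e\|^2+\|e'\|^2)$, where $M_1$ depends only on $K$. Using $J\ge\varepsilon r_k^2$, we arrive at
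$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\varepsilon r_k^2+2\langle\mu_ke+e',x^k-z\rangle+M_1(\|e\|^2+\|e'\|^2).\tag{21}$$

**Step 2: proof of (i).** Take $z=x^*$ and put
$$\xi_k=\|x^k-x^*\|^2,\quad\phi_k=Fx^k-x^k,\quad\kappa_k=\alpha_k^2+\beta_k^2,\quad\ell_k=\langle Fx^*-x^*,x^k-x^*\rangle.$$
By (16), $\gamma_k\le\alpha_k+\beta_k\le2\kappa_k/\gamma_k\to0$. The constants $M_2,M_3,M_4$ below do not depend on $k$.

We have $r_k\le\sqrt{\xi_k}$. Since $F-I$ is $2$-Lipschitz, we also have, using (20),
$$\|\phi_k\|\le\|Fx^*-x^*\|+2\sqrt{\xi_k},\qquad\|e'-\beta_k\phi_k\|\le2\beta_k(2r_k+\alpha_k\|\phi_k\|).$$
These bounds and Young's inequality give
$$
\begin{aligned}
\|e\|^2+\|e'\|^2&\le M_2\kappa_k(1+\xi_k),\\
2\langle e'-\beta_k\phi_k,x^k-x^*\rangle&\le\tfrac\varepsilon2r_k^2+M_2\kappa_k(1+\xi_k).
\end{aligned}
$$
Furthermore, $\mu_ke+e'=\gamma_k\phi_k+(e'-\beta_k\phi_k)$ and $\langle\phi_k,x^k-x^*\rangle\le\ell_k-(1-\iota)\xi_k$. Thus (21) becomes
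$$\xi_{k+1}\le\big(1-2(1-\iota)\gamma_k\big)\xi_k+2\gamma_k\ell_k-\tfrac\varepsilon2r_k^2+M_3\kappa_k(1+\xi_k).$$
For large $k$ we have $\gamma_k<1$ and $M_3\kappa_k\le(1-\iota)\gamma_k$. For these $k$,
$$\xi_{k+1}\le\big(1-(1-\iota)\gamma_k\big)\xi_k+\gamma_k\vartheta_k,\qquad
\vartheta_k:=2\ell_k+\frac{M_3\kappa_k}{\gamma_k}-\frac{\varepsilon r_k^2}{2\gamma_k}.\tag{22}$$

Since $2\ell_k\le\frac{1-\iota}2\xi_k+\frac2{1-\iota}\|Fx^*-x^*\|^2$, it follows that, for large $k$,
$$\xi_{k+1}\le\Big(1-\frac{1-\iota}2\gamma_k\Big)\xi_k+M_4\gamma_k\le\max\Big\{\xi_k,\frac{2M_4}{1-\iota}\Big\}.$$
Hence $\{x^k\}$ and $\{\ell_k\}$ are bounded.

We finish by a standard subsequence argument (compare [9, 10]). Suppose that $\vartheta_k\ge c>0$ along a subsequence. The definition of $\vartheta_k$ forces $r_k^2=O(\gamma_k)$ along it, so $r_k\to0$ there. By Lemma 1, a further subsequence of $\{x^k\}$ converges weakly to some $\hat x\in\Xi$. Along this subsequence, (15) gives
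$$\limsup\vartheta_k\le2\langle Fx^*-x^*,\hat x-x^*\rangle\le0,$$
a contradiction. So $\limsup\vartheta_k\le0$, and Lemma 2 applied to (22) gives $x^k\to x^*$. By (20), $y^k\to x^*$ as well.

**Step 3: proof of (ii).** Here $e=e'=0$, so (21) gives the monotonicity and $\sum r_k^2<\infty$. By Lemma 1, all weak cluster points lie in $\Xi$. A sequence whose distance to each point of $\Xi$ is nonincreasing, and whose weak cluster points lie in $\Xi$, converges weakly to a point of $\Xi$ [20, Theorem 5.5].

**Step 4: proof of (iii).** Since $p(0)=1$ and $p'(0)<0$, continuity provides $s\in(0,1]$ with $p(s)=\pm1$. Take
$$H_1=H_2=C=\mathbb R^2,\qquad Q=\{0\},\qquad A=\operatorname{diag}(\sqrt s,1),\qquad F\equiv(1,0).$$
Then $\Xi=\{0\}$. The first coordinates $X_k,Y_k$ of $x^k,y^k$ satisfy
$$
\begin{aligned}
Y_k&=(1-\delta s)X_k+\alpha_k(1-X_k),\\
X_{k+1}&=p(s)X_k+(\mu-\lambda s)\alpha_k(1-X_k)+\beta_k(1-Y_k).
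\end{aligned}
$$
Let $a_{2j}=2/(j+3)$ and $a_{2j+1}=1/(j+3)$. Use either of the following choices, both of which satisfy (16):

- $(\alpha_k,\beta_k)=(a_k^2,a_k)$. In this case put $c=1$.
- $(\alpha_k,\beta_k)=(a_k,0)$, if $\mu>0$. In this case put $c=\mu-\lambda s$. Then $c\ne0$, since otherwise $p(s)=1-\mu\in[0,1)$.

If $X_k\to0$, then $Y_k\to0$ and $X_{k+1}=p(s)X_k+a_k(c+o(1))$. Consequently,
$$X_{2j+2}-X_{2j}=\frac{(2p(s)+1)c+o(1)}{j+3}.$$
As $(2p(s)+1)c\neq0$, summing over $j$ contradicts $X_k\to0$.

The last assertion of the theorem follows from (i), (iii) and Lemma 3. ∎

For $\mu>0$, formula (6) gives $\Lambda(\delta,\mu)>2\mu$. The triples allowed by (2) therefore lie in the compact subset $\{\delta,\lambda\in[a,b],\ \lambda/2\le\mu\le1\}$ of $\mathcal S$. So Theorem 6 contains the theorem of [8], without its three conditions on successive differences.

The gain can also be measured by the total step $\sigma=\lambda+\mu\delta$ of one iteration. Under (2) it is less than $4\mu$. In $\mathcal S$ it is less than $8$ by (5), and for every $\mu\in[0,1]$ it approaches $8$ as $\delta\uparrow2/\theta$ and $\lambda\uparrow\Lambda(\delta,\mu)$. The corrector step then approaches $4\theta$, which tends to $8$ as $\mu\downarrow0$.

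At the two endpoints $\mu=0$ and $\mu=1$, we obtain a classification of all positive step sizes.

**Corollary 7** (extragradient method). *Let $\mu_k=0$, $\delta_k=\delta>0$ and $\lambda_k=\lambda>0$. Algorithm 5 converges strongly to $x^*$ for all consistent problems with $\|A\|=1$, all contractions and all weights satisfying (16) if and only if*
$$\delta\le\tfrac12\ \text{ and }\ \lambda<\frac2{1-\delta},\qquad\text{or}\qquad\tfrac12<\delta<1\ \text{ and }\ \lambda<8\delta.$$

*Proof.* If $\delta\ge1$, then $p(1/\delta)=1$ and Theorem 6(iii) applies. Otherwise use Theorem 6 and (6) with $\theta=2$. ∎

**Corollary 8** (CQ algorithm with alternating steps). *Let $\tau_n$ alternate between $\tau,\tau'>0$, and consider*
$$u^0\in C,\qquad u^{n+1}=P_C\big[u^n-\tau_nGu^n+a_n(Fu^n-u^n)\big].\tag{23}$$
*This sequence converges strongly to $x^*$ for all consistent problems with $\|A\|=1$, all contractions and all $a_n\in(0,1)$ with $a_n\to0$ and $\sum a_n=\infty$ if and only if*
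$$|(1-\tau s)(1-\tau's)|<1\qquad(0<s\le1).$$

*Proof.* Two consecutive steps of (23) form one step of Algorithm 5 with $\mu=1$, and then $p(s)=(1-\tau s)(1-\tau's)$. Necessity follows from the first choice of weights in Step 4. For sufficiency, the condition at $s=1$ forces one of the two steps to be less than $2$. After discarding $u^0$ if necessary, that step is the predictor step, and Theorem 6(i) applies. ∎

In particular, the Chebyshev pair $4\pm2\sqrt2$, multiplied by any factor in $(0,1)$, is admissible for arbitrary closed convex $C$ and $Q$ with $\Xi\ne\emptyset$.

We end with three examples that mark the limits of these results.

**Example 9** (general smooth convex objectives). Suppose that $\lambda>2+(2-\mu)\delta$, that is, $\sigma/2>1+\delta$. Replace $G$ in Algorithm 5 by
$$\widetilde Gx=\max\{-1,\min\{x,1\}\}.$$
This is the $1$-Lipschitz derivative of the convex Huber function, a standard test case [18]. Take $C=[-\sigma/2,\sigma/2]$, $F=0$, $x^0=\sigma/2$, and weights small enough that $(1-\alpha_k)\sigma/2\ge1+\delta$ for all $k$.

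If $x^k=\sigma/2$, then $y^k=(1-\alpha_k)\sigma/2-\delta\ge1$, and
$$x^{k+1}=P_C\big[-\sigma/2-\mu\alpha_k\sigma/2-\beta_ky^k\big]=-\sigma/2.$$
By symmetry, $x^k=(-1)^k\sigma/2$ for all $k$.

On the other hand, the right side of (7) exceeds $2+(2-\mu)\delta$ when $r\le\delta$. Hence $\Lambda(\delta,\mu)>2+(2-\mu)\delta$ whenever $\delta<2/\theta$. For all such $\delta$ and $\mu$, the upper part of the range in Theorem 6 is thus unavailable for general smooth convex minimization.

**Example 10** (some bound on the predictor step is needed). Let $(\delta,\lambda,\mu)=(40,\frac1{10},\frac1{10})$. Then $p(s)=1-4.1s+4s^2$ satisfies $|p|<1$ on $(0,1]$. Take $A(x_1,x_2)=(x_1,x_2,0)$, $F=0$, $\beta_k=0$,
$$C=[-38,38]\times\mathbb R,\qquad Q=\operatorname{conv}\{(0,-5,0),\ (0,-1,-2),\ (\pm19,0,-12)\}.$$
Then $\Xi=\{(0,-5)\}$. Testing the projection inequality at the four vertices shows that
$$P_Q(1,0,0)=(0,-1,-2),\qquad P_Q(-38,-40,0)=(-19,0,-12).$$
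If $x^k=(1,0)$, then for every $\alpha_k\ge0$ we obtain successively
$$Gx^k=(1,1),\qquad y^k=(-38,-40),\qquad Gy^k=(-19,-40),\qquad x^{k+1}=(-1,0).$$
By symmetry the iterates cycle. So linear stability alone is insufficient when $\delta$ is unrestricted. We do not determine the convergence region for $\delta\ge2$ and $0<\mu<1$.

**Example 11** (Corollary 8 fails for period three). The polynomial $(1-2s)(1-s)(1-7s)$ has modulus less than $1$ on $(0,1]$. This is clear on $(0,1/7]$, and the modulus is at most $25/56$ on $[1/7,1/2]$ and at most $3/4$ on $[1/2,1]$.

Take $C=\mathbb R$, $Ax=(x,x)/\sqrt2$, $Q=\{0\}\times(-\infty,0]$ and $F=0$. Then $Gx=x$ for $x\ge0$ and $Gx=x/2$ for $x\le0$. Run (23) with the repeating steps $2,1,7$ and with $a_n\le1/100$. Each period multiplies a positive iterate by
$$(1+a_{3j})\big(\tfrac12-a_{3j+1}\big)\big(\tfrac52+a_{3j+2}\big)>1.2,$$
so the sequence is unbounded whenever $u^0>0$.
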